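# The Per-User Capacity of Dense Phase-Fading Interference Networks to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-user Gaussian interference networks with fixed link strengths and independent uniform fast-fading phases, known to all nodes. The strengths are random. We assume that their law is exchangeable, that disjoint groups of users are independent, and that $\mathbb E\log(1+\mathrm{SNR})<\infty$. We show that the per-user capacity $C_\Sigma/n$ converges, and we determine its limit to within one bit. The limit can be far larger than the rate $\frac12\mathbb E\log(1+2\,\mathrm{SNR})$ of ergodic interference alignment.

The direct part sorts fading states into Galois orbits, so that lattice codes align under arbitrary link strengths. The converse uses an estimation inequality for many interferers and needs no bottleneck links. For a finite phase-fading network in which each crosslink is at least as strong as the direct links at both its ends, we also obtain the whole capacity region to within one bit per user.

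## I. Introduction

The limiting per-user capacity of a large phase-fading network is known for two main families of random networks.

**Theorem 1** (Jafar [1]). *Let every SNR equal $\mathrm{snr}$, and let the INRs be IID with $\mathrm{snr}$ in their support. Then $C_\Sigma/n\to\frac12\log(1+2\,\mathrm{snr})$ in probability.*

**Theorem 2** (Aldridge, Johnson and Piechocki [2]; see also [3]). *Let transmitters and receivers be placed independently in space, forming a spatially separated IID network with power law attenuation. Then $C_\Sigma/n\to\frac12\mathbb E\log(1+2\,\mathrm{SNR})$ in probability.*

Ergodic interference alignment [4] achieves these rates in any network. Both converses rely on bottleneck links, which are crosslinks of about the same strength as the direct links. The conclusion of [2] asks for a characterisation of all networks having such a limit.

We answer this question, to within one bit, for exchangeable networks in which disjoint groups of users are independent. Logarithms are natural, so one bit is $\log 2$. We write $s_j=\log(1+\mathrm{SNR}_j)$, and $\mathrm{INR}_{ij}$ is the strength of the link from transmitter $i$ to receiver $j$.

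**Definition.** An *allocation* is a pair $(a,b)\in\mathbb R^n\times\mathbb R^n$ with $0\le a_j,b_j\le s_j$ such that

$$a_i+b_j\le\log \mathrm{INR}_{ij}\quad\text{whenever } i\ne j \text{ and } a_i,\ b_j,\ \mathrm{INR}_{ij}\text{ are all positive.}\tag{1}$$

Let $G_\Sigma$ be the maximum of $\sum_j\min(a_j,b_j)$ over the convex hull of the allocations.

The allocations form a finite union of polytopes, so $G_\Sigma$ is the value of a linear program. Informally, $a_i$ measures how finely transmitter $i$ packs its codewords, and $b_j$ measures the room left between interfering codewords at receiver $j$. The convex hull is taken before the minimum. For example, averaging the allocations $(s,0)$ and $(0,s)$ gives each user $s_j/2$.

Our main result follows. The model is defined in Section II.

**Theorem 3.** *Consider a random phase-fading network whose strengths are exchangeable, in which disjoint sets of users are independent, and with $\mathbb Es_1<\infty$. Then $C_\Sigma/n$ and $G_\Sigma/n$ converge in mean, and hence in probability, to constants $C$ and $G$, and*

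$$|C-G|\le\log2 .$$

When users come in finitely many types, $G$ is itself the value of a finite linear program (Lemma 12). When all strengths are independent there is a closed form, and in some ranges we find $C$ exactly.

**Theorem 4.** *Let the SNRs be IID with $\mathbb Es_1<\infty$. Let the INRs be IID, independent of the SNRs, and not almost surely zero. Write $\iota$ for the essential infimum of the nonzero values of an INR, and put*

$$C_0=\max\Big\{\tfrac12\mathbb E\log(1+2\,\mathrm{SNR}),\ \ \mathbb E\min\big(s_1,\tfrac12\log^+\iota\big)\Big\}.$$

*Then $C_0\le C\le C_0+\log 2$. If every SNR equals $\mathrm{snr}>0$, the following also hold.*

- *(a) If finite sums of points in the support of the INR come arbitrarily close to $\mathrm{snr}$, then $C=\frac12\log(1+2\,\mathrm{snr})$.*
- *(b) If $\iota>\mathrm{snr}+\frac12$, then $C>\frac12\log(1+2\,\mathrm{snr})$.*
- *(c) If $\iota\ge(1+\mathrm{snr})^2$, then $C=\log(1+\mathrm{snr})$.*

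Suppose for instance that $\iota=0$, or that the support contains $[\iota,2\iota]$. Then the formula of Theorem 1 is correct for $\iota\le\mathrm{snr}$ and incorrect for $\iota>\mathrm{snr}+\frac12$.

The coding scheme also applies to finite networks.

**Theorem 5.** *Consider a phase-fading network with any number of users and fixed strengths.*

- *(a) Suppose $\mathrm{INR}_{ij}\ge\max(\mathrm{SNR}_i,\mathrm{SNR}_j)$ for all $i\neq j$. Every achievable rate vector satisfies $r_j\le s_j$ and $r_i+r_j\le\log(1+\mathrm{SNR}_j+\mathrm{INR}_{ij})$ for $i\ne j$. For any $r$ satisfying these bounds, the rates $(r_j-\log2)^+$ are achievable.*
- *(b) Suppose $\mathrm{INR}_{ij}\ge(1+\mathrm{SNR}_i)(1+\mathrm{SNR}_j)$ for all $i\ne j$. Then all users can achieve their interference-free capacities simultaneously.*

For two users with constant gains, Sato [5] found the capacity region under strong interference, and Etkin, Tse and Wang [6] found it to within one bit in general. For more users with constant gains, lattice alignment gives approximations for many-to-one networks [7], and for symmetric networks outside an outage set [8]. Sridharan, Jafarian, Vishwanath and Jafar [9] proved the analogue of Theorem 5(b) when all cross gains are equal. Niesen [10] treats phase-fading networks with arbitrary node positions and traffic, up to a factor $O(\log n)$.

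Our direct part starts from the pairing of fading states in [4]. It borrows from Lyu, Campello and Ling [11] the idea of approximating the gains of several fading blocks by the conjugates of an algebraic integer. Matching phase states so that lattices can be used also appears in [12]. Here we choose the number field to fit the strengths and the time slots to fit the field. The approximation error then vanishes, however many users there are.

Our converse describes each signal by its normalised estimation error at every noise level, a finite-noise form of the MMSE dimension [13]. Its key lemma adapts the variance-drop method of [14], [15].

Section II gives the model. Sections III and IV prove the two halves of Theorem 3. Section V proves Theorems 4 and 5, and Section VI lists what remains open.

## II. Model

### A. Transmission model

At time $t=1,\dots,T$, receiver $j$ observes

$$Y_j[t]=\sqrt{\mathrm{SNR}_j}\,e^{\mathrm i\Theta_{jj}[t]}X_j[t]+\sum_{i\ne j}\sqrt{\mathrm{INR}_{ij}}\,e^{\mathrm i\Theta_{ij}[t]}X_i[t]+Z_j[t].$$

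The noises are standard complex Gaussian, the phases are uniform on $[0,2\pi)$, and all are independent. The strengths are finite, nonnegative, constant in time and known everywhere. Messages are independent and uniform, and every transmitted word satisfies $\|X_i\|^2\le T$.

All nodes know the phases. Our codes use only present and past phases, while our upper bounds allow the whole sequence $\Theta$ to be known in advance. A rate vector is achievable if it can be approached with vanishing error probability. The largest achievable sum-rate is $C_\Sigma$.

### B. Network model

**Definition.** A *dense random network* is an infinite random array $(\mathrm{SNR}_i,\mathrm{INR}_{ij})$ with three properties:

1. Its law is invariant under finite permutations of the users.
2. The subnetworks on disjoint sets of users are independent.
3. $\mathbb Es_1<\infty$.

The $n$-user network consists of the first $n$ users.

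These are the hypotheses of Theorem 3. They include the models of Theorems 1 and 2. They also allow each receiver's position to depend on that of its transmitter, and links to be independently shadowed or blocked.

**Lemma 6.** *In a dense random network, $C_\Sigma/n$ and $G_\Sigma/n$ converge in mean to the infima of their expectations.*

*Proof.* Let $f(A)$ be either quantity for the subnetwork on $A$, so that $0\le f(A)\le\sum_{j\in A}s_j$. Allocations restrict to allocations. Achievable rate vectors restrict to achievable rate vectors, because the remaining receivers can simulate the deleted users. Hence $f([N])/N$ is at most the average of $f(A)/n$ over the $n$-subsets $A$ of $[N]$.

This average is a convex combination of means of $\lfloor N/n\rfloor$ IID terms, so it converges in mean to $\mathbb Ef([n])/n$. Put $c=\inf_n\mathbb Ef([n])/n$. It follows that $\mathbb E(f([N])/N-c)^+\to0$. Since $\mathbb Ef([N])/N\ge c$, the negative part also tends to zero in mean. ∎

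## III. Proof: direct part

Throughout this section the network is finite and its strengths are arbitrary.

### A. Lattices over number fields

On $\mathbb C^D$, let $\mathrm{vol}$ be Lebesgue measure divided by $(\pi e)^D$. A ball of squared radius $Dt$ has volume $t^DD^D/(e^DD!)$. This is at most $t^D$ and equals $t^De^{-o(D)}$.

Let $F$ be a number field containing $\mathrm i$, with ring of integers $\mathcal O$. Let $\sigma_1,\dots,\sigma_L$ be its embeddings in $\mathbb C$ that fix $\mathrm i$. They identify $\mathcal O$ with a full lattice in $\mathbb C^L$. An element $\alpha\in\mathcal O$ acts on $\mathbb C^L$ as $\mathrm{diag}(\sigma_l(\alpha))$, and on $\mathbb C^{LM}$ blockwise.

The next lemma is a standard averaging argument (compare [16], [17]).

**Lemma 7.** *For $M\ge2$ there is a sequence of random lattices $\Lambda\subset\mathbb C^{LM}$ with $\mathcal O\Lambda\subseteq\Lambda$ such that the measures $E\mapsto\mathbb E\,\#(E\cap\Lambda\setminus\{0\})$ converge vaguely to $\mathrm{vol}$.*

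*Proof.* Take a prime ideal $\mathfrak p$ with $|\mathcal O/\mathfrak p|=P$, and a uniform nonzero vector $w\in(\mathcal O/\mathfrak p)^M$. Choose $\epsilon\asymp P^{-1/(2LM)}$ so that $\epsilon\mathcal O^M$ has covolume $1/P$, and put

$$\Lambda=\{\epsilon x:\ x\in\mathcal O^M,\ w\cdot x\equiv0 \bmod \mathfrak p\}.$$

Let $P\to\infty$. A nonzero $\xi\in\mathfrak p$ has $\prod_l|\sigma_l(\xi)|^2\ge P$. So if $x\ne0$ has all its entries in $\mathfrak p$, then $\|\epsilon x\|\ge\epsilon P^{1/(2L)}\to\infty$. For every other nonzero $x$, the point $\epsilon x$ lies in $\Lambda$ with probability $(P^{M-1}-1)/(P^M-1)\sim1/P$. The claim follows from convergence of Riemann sums. ∎

### B. A layered scheme

Divide $\ell$ indices, called *strands*, into $m$ consecutive *layers* of sizes $\ell_1,\dots,\ell_m$. For a set $J$ of layers, let $\ell(J)$ be its number of strands. For an $\ell\times\ell$ matrix $Q$, let $Q_{J'J}$ be the submatrix with rows in the layers $J'$ and columns in the layers $J$. Empty determinants equal one.

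**Lemma 8.** *Let $U$ be an $\ell\times\ell$ unitary matrix. For each layer $k$, let $(a_{jk},b_{jk})_{j\le n}$ be nonnegative numbers satisfying (1); they may exceed $s_j$. Then the rates defined by*

$$\ell r_j=\min_{Q\in\{U,U^*\}}\ \min_{J,J'}\Big\{\sum_{k\notin J}\ell_ka_{jk}+\sum_{k\notin J'}\ell_kb_{jk}+\log\det\big(I+\mathrm{SNR}_j\,Q_{J'J}Q_{J'J}^*\big)\Big\}\tag{2}$$

*are achievable. The average power of transmitter $j$ is at most the fraction of strands lying in layers with $a_{jk}>0$.*

*Proof.* Say that user $j$ *sends* in layer $k$ if $a_{jk}>0$, and *listens* there if $b_{jk}>0$. Users with $r_j=0$ transmit zero. Fix a small $\eta>0$. We choose an integer $q$ in Step 3 and then let $M\to\infty$. Put $L=q^{n(n-1)}$ and $D=LM$. Constants implied by $O(\eta)$ do not depend on $q$ or $M$.

*Step 1: sorting the time slots.* Each receiver rotates its output so that its direct gain is $+\sqrt{\mathrm{SNR}_j}$ at odd times and $-\sqrt{\mathrm{SNR}_j}$ at even times. The cross phases remain IID uniform. Round each to the nearest $q$th root of unity $\zeta_{ij}$. The sign and the array $\zeta=(\zeta_{ij})$ give $2L$ types of slot.

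We use the first $\ell M$ slots of each type, which can be recognised causally. With probability tending to one, they all occur by time $T=\lceil2\ell D(1+\eta)\rceil$. They form two channels on $\mathbb C^\ell\otimes\mathbb C^D$:

$$\mathbf y_j^\pm=\pm\sqrt{\mathrm{SNR}_j}\,\mathbf x_j^\pm+\sum_{i\ne j}\sqrt{\mathrm{INR}_{ij}}\,H_{ij}\mathbf x_i^\pm+\mathbf z_j^\pm+\mathbf e_j^\pm .$$

Each strand is a vector in $\mathbb C^D$ with $M$ coordinates for each $\zeta$, and $H_{ij}$ multiplies those coordinates by $\zeta_{ij}$. The rounding error satisfies $\|\mathbf e_j^\pm\|\le\frac\pi q\sum_{i\ne j}\sqrt{\mathrm{INR}_{ij}}\,\|\mathbf x_i^\pm\|$.

*Step 2: crossing two words.* Let $U$ act on the strand index, so that it commutes with every $H_{ij}$. Transmitter $i$ encodes half its message in a word $\mathbf u_i$ and half in a word $\mathbf v_i$. It sends $\mathbf x_i^\pm=(\mathbf u_i\pm U\mathbf v_i)/\sqrt2$.

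Receiver $j$ forms $(\mathbf y_j^++\mathbf y_j^-)/\sqrt2$ and $U^*(\mathbf y_j^+-\mathbf y_j^-)/\sqrt2$. Apart from standard noise and rounding error, these equal

$$\sqrt{\mathrm{SNR}_j}\,U\mathbf v_j+\sum_{i\ne j}\sqrt{\mathrm{INR}_{ij}}\,H_{ij}\mathbf u_i
\qquad\text{and}\qquad
\sqrt{\mathrm{SNR}_j}\,U^*\mathbf u_j+\sum_{i\ne j}\sqrt{\mathrm{INR}_{ij}}\,H_{ij}\mathbf v_i .$$

We analyse the first output. The second is treated identically, with $U^*$ in place of $U$.

Let $B_i$ be the set of vectors that vanish outside the sending layers of user $i$ and have squared norm at most $D$ on each strand. Both words of user $i$ will lie in $B_i$, which gives the stated power bound.

*Step 3: aligning the interference.* When $a_{ik}$, $b_{jk}$ and $\mathrm{INR}_{ij}$ are positive, put

$$\rho_{ijk}=\big(\mathrm{INR}_{ij}\,e^{-a_{ik}-b_{jk}}\big)^{1/2}.$$

Otherwise put $\rho_{ijk}=1$. Condition (1) says that $\rho_{ijk}\ge1$. By Bertrand's postulate, for each $k$ we can choose distinct primes $p_{ijk}$, $i\neq j$, with $\rho_{ijk}^q\le p_{ijk}\le2^{n^2}\rho_{ijk}^q$. Thus $p_{ijk}^{1/q}\to\rho_{ijk}$ as $q\to\infty$.

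The real $q$th roots of $N$ distinct primes generate a field of degree $q^N$ over $\mathbb Q$ [18]. That field is real, so

$$F_k=\mathbb Q\big(\mathrm i,\ p_{ijk}^{1/q}:i\ne j\big)$$

has degree $L$ over $\mathbb Q(\mathrm i)$. Its embeddings that fix $\mathrm i$ are therefore exactly the maps $p_{ijk}^{1/q}\mapsto\zeta_{ij}p_{ijk}^{1/q}$, one for each array $\zeta$. Consequently, on layer $k$, the matrix $p_{ijk}^{1/q}H_{ij}$ is the action of an algebraic integer of $F_k$.

For each layer take lattices $\Lambda_k,\Gamma_k\subset\mathbb C^{\ell_kD}$ from Lemma 7 for the field $F_k$, with all $2m$ lattices independent. In a sending layer $k$, the words $\mathbf v_i$ will lie in a fixed translate of $e^{-a_{ik}/2}\Lambda_k$, and the words $\mathbf u_i$ in a fixed translate of $e^{-a_{ik}/2}\Gamma_k$.

In a layer where $j$ listens, each nonzero interfering term has the form

$$e^{b_{jk}/2}\rho_{ijk}H_{ij}\big(e^{a_{ik}/2}\mathbf u_{ik}\big).$$

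If we replace $\rho_{ijk}$ by $p_{ijk}^{1/q}$, the sum of these terms lies in a known translate of $e^{b_{jk}/2}\Gamma_k$. Choose $q$ so that this replacement and the phase rounding together cause an error of norm at most $\eta\sqrt D$, for all words and all $M$.

After subtracting the translates, receiver $j$ sees on its listening layers

$$\mathbf y=\sqrt{\mathrm{SNR}_j}\,U\mathbf v+\boldsymbol\gamma_0+\mathbf z+\mathbf e,\qquad\|\mathbf e\|\le\eta\sqrt D .$$

Here $\mathbf v$ is its own word, $\mathbf z$ is standard Gaussian, and $\boldsymbol\gamma_0$ lies in the lattice $\Gamma=\bigoplus_{\text{listening}}e^{b_{jk}/2}\Gamma_k$. Write also $\Lambda=\bigoplus_{\text{sending}}e^{-a_{jk}/2}\Lambda_k$.

*Step 4: counting competitors.* The decoder looks for a unique codeword $\mathbf v'$ such that, for some $\boldsymbol\gamma'\in\Gamma$, every listening strand of $\mathbf y-\sqrt{\mathrm{SNR}_j}\,U\mathbf v'-\boldsymbol\gamma'$ has norm at most $(1+2\eta)\sqrt D$.

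Call $(\mathbf v,\mathbf z)$ *typical* if the sending strands of $\mathbf v$ and the strands of $\mathbf z$ have a joint Gram matrix within $\eta D$ of $DI$, entry by entry. In this case the true word passes the test. If a word $\mathbf v+\boldsymbol\delta\in B_j$ with $\boldsymbol\delta\in\Lambda\setminus\{0\}$ also passes, then for some $\boldsymbol\gamma\in\Gamma$,

$$\text{each listening strand of }\ \mathbf z-\sqrt{\mathrm{SNR}_j}\,U\boldsymbol\delta+\boldsymbol\gamma\ \text{ has norm at most }(1+3\eta)\sqrt D.\tag{3}$$

Call $\mathbf v+\boldsymbol\delta\in B_j$ a *competitor* if $\boldsymbol\delta\in\Lambda\setminus\{0\}$ and (3) holds for some $\boldsymbol\gamma\in\Gamma$. The number $\mathcal N(\mathbf v,\mathbf z)$ of competitors does not depend on the other users' words.

Fix a typical pair. Classify the pairs $(\boldsymbol\delta,\boldsymbol\gamma)$ by the nonempty set $J$ of layers where $\boldsymbol\delta\neq0$ and the set $J'$ of listening layers where $\boldsymbol\gamma=0$. The nonzero components come from independent lattices and range over a compact set $E$. By Lemma 7, the upper limit of the expected number of pairs in the class is at most

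$$\exp\Big(D\sum_{k\in J}\ell_ka_{jk}-D\sum_{k\notin J'}\ell_kb_{jk}\Big)\mathrm{vol}(E).\tag{4}$$

For fixed $\boldsymbol\delta$, the nonzero components of $\boldsymbol\gamma$ range over a product of balls of volume at most $e^{O(\eta)D}$. To bound the range of $\boldsymbol\delta$, put

$$A=\sqrt{\mathrm{SNR}_j}\,U_{J'J},\qquad \mathbf w=\mathbf v_J+\boldsymbol\delta_J,\qquad \mathbf y_0=A\mathbf v_J+\mathbf z_{J'}.$$

Membership of $B_j$ and condition (3) give

$$\|\mathbf w\|^2+\|\mathbf y_0-A\mathbf w\|^2\le D\big(\ell(J)+\ell(J')+O(\eta)\big).$$

Completing the square, the left side equals

$$(\mathbf w-\mathbf w_0)^*(I+A^*A)(\mathbf w-\mathbf w_0)+\mathbf y_0^*(I+AA^*)^{-1}\mathbf y_0$$

for some $\mathbf w_0$. By typicality, the last term is $D(\ell(J')+O(\eta))$. So $\mathbf w$ lies in an ellipsoid of volume at most $\det(I+A^*A)^{-D}e^{O(\eta)D}$.

Put $\alpha_j=\sum_k\ell_ka_{jk}$. Summing (4) over the classes and using (2), we obtain

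$$\limsup\mathbb E\,\mathcal N(\mathbf v,\mathbf z)\le4^m\exp\big(D(\alpha_j-\ell r_j+c\eta)\big)\tag{5}$$

for a constant $c>0$, where the upper limit is along the sequences of Lemma 7. For fixed $M$, all the sets $E$ lie in one bounded set. By the reverse Fatou lemma, (5) can therefore be integrated over typical pairs.

*Step 5: choosing the codebooks.* Put $\tau=\exp(D(\ell r_j-\alpha_j-(c+1)\eta))$. Taking $J$ empty and $J'$ full in (2) shows that $\tau\le1$. For given lattices, and $\mathbf v$ uniform on $B_j$, define

$$\bar\epsilon=\mathbb P\big((\mathbf v,\mathbf z)\text{ is not typical}\big)+\tau\,\mathbb E\big[\mathcal N(\mathbf v,\mathbf z)\mathbf 1_{\text{typical}}\big].$$

The first term tends to zero as $M\to\infty$. So by (5), for large $M$ we can fix lattices for which $\bar\epsilon\le\eta/2$ for all $2n$ words at once.

Now take a uniformly random translate of $\Lambda$, and keep each of its points in $B_j$ independently with probability $\tau$. The expected number kept is

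$$N_0=\tau e^{D\alpha_j}\mathrm{vol}(B_j)=\exp\big(D(\ell r_j-(c+1)\eta-o(1))\big),$$

where the volume is taken within the sending layers.

For a kept point $\mathbf v$, let $\epsilon(\mathbf v)$ be the probability, over $\mathbf z$, that $(\mathbf v,\mathbf z)$ is atypical or has a kept competitor. The expected sum of $\epsilon(\mathbf v)$ over kept points is at most $N_0\bar\epsilon$. Hence some outcome has at least $N_0/2$ kept points with $\epsilon(\mathbf v)\le\eta$, and we take these as the codebook.

This choice can be made separately for each of the $2n$ words. Each user has two codebooks for $T=\lceil2\ell D(1+\eta)\rceil$ channel uses. Its rate is at least $r_j-O(\eta)$ and its error probability is $O(\eta)$. Letting $\eta\to0$ finishes the proof. ∎

### C. Mixing the layers

**Lemma 9.** *If $(a,b)$ is an allocation, the rates $\min(a_j,b_j)$ are achievable. If $(a,b)$ is in the convex hull of the allocations, the rates $(\min(a_j,b_j)-\log2)^+$ are achievable.*

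*Proof.* The first claim is Lemma 8 with $\ell=1$.

For the second, we may assume by continuity that $(a,b)$ is a combination of $m$ allocations with rational weights $\ell_k/\ell$. Keep these weights fixed and let $\ell\to\infty$. Choose $U$ from Haar measure.

Let $W$ be a prescribed $h\times h$ submatrix of $U$. Then $|\det W|^2$ has the law of $|\det X_0|^2/\det(X^*X)$, where $X$ is an $\ell\times h$ standard complex Gaussian matrix and $X_0$ consists of its first $h$ rows.

By Gram–Schmidt, the numerator is a product of Gamma variables of shapes $1,\dots,h$. The denominator is such a product with shapes $\ell-h+1,\dots,\ell$. A Gamma variable $\xi$ of shape $t$ has $\mathbb E|\log(\xi/t)|=O(t^{-1/2})$. Therefore, with probability tending to one,

$$\log|\det W|^2\ge-\log\binom\ell h-o(\ell)\ge-\ell\log2-o(\ell).\tag{6}$$

For each of the $2\cdot4^m$ triples $(Q,J,J')$, prescribe a square submatrix $W$ of $Q_{J'J}$ of size $h=\min(\ell(J),\ell(J'))$. Fix a $U$ for which (6) holds for all of them.

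Each singular value $\sigma$ of $W$ is at most one, so $1+\mathrm{SNR}_j\sigma^2\ge e^{s_j}\sigma^2$. The log-determinant in (2) is thus at least $hs_j+\log|\det W|^2$. Since $a_{jk},b_{jk}\le s_j$,

$$hs_j\ge\min\Big(\sum_{k\in J}\ell_ka_{jk},\ \sum_{k\in J'}\ell_kb_{jk}\Big).$$

Hence every expression in the minimum (2) is at least $\ell\min(a_j,b_j)-\ell\log2-o(\ell)$. ∎

It follows that $C_\Sigma\ge G_\Sigma-n\log2$ in every network, and so $C\ge G-\log2$.

## IV. Proof: converse part

We now extract allocations from an arbitrary code. Given $\Theta$, the transmitted words $X_i\in\mathbb C^T$ are independent and bounded.

### A. Estimation profiles

**Definition.** The *profile* of a bounded random vector $V\in\mathbb C^T$ is

$$\Phi_V(u)=\frac1{Tu}\,\mathbb E\big\|V-\mathbb E[V\mid V+\sqrt u\,Z,\ \Theta]\big\|^2,\qquad u>0,$$

where $Z$ is independent standard noise.

The profile is continuous. Linear estimators show that $0\le\Phi_V\le1$ and that $\Phi_{X_i}(u)\le1/(1+u)$. The I-MMSE identity [19] reads

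$$I(V;V+\sqrt u\,Z\mid\Theta)=T\int_u^\infty\Phi_V(w)\,\frac{dw}w.\tag{7}$$

Let $V_j$ be the total interference at receiver $j$.

**Lemma 10.** *For every user $j$,*

$$\frac1T I(X_j;Y_j\mid\Theta)\le\log2+\min\Big\{\int_0^{s_j}\Phi_{X_j}(e^{-t})\,dt,\ \int_0^{s_j}\big(1-\Phi_{V_j}(e^t)\big)\,dt\Big\}.$$

*Proof.* All information quantities are conditional on $\Theta$. Put $\beta=e^{s_j}=1+\mathrm{SNR}_j$.

For the first bound, remove the interference, increase the SNR to $\beta$, and apply (7) with $u=1/\beta$. The part of the integral above $w=1$ is at most $\int_1^\infty\frac{dw}{w(1+w)}=\log2$.

For the second bound, give the receiver $W=V_j+\sqrt\beta\,Z'$, where $Z'$ is fresh noise. Since $W$ is conditionally independent of $X_j$,

$$I(X_j;Y_j)\le h(Y_j\mid W)-h(V_j+Z_j\mid W).$$

The first term is at most $h(Y_j-W)\le T\log(2\pi e\beta)$. The second equals $T\log(\pi e)+I(V_j;V_j+Z_j\mid W)$.

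Two observations with noise variances $1$ and $\beta$ are equivalent to one with variance $\beta/(1+\beta)$. So (7) gives

$$I(V_j;V_j+Z_j\mid W)=T\int_{\beta/(1+\beta)}^\beta\Phi_{V_j}(w)\,\frac{dw}w\ \ge\ T\int_0^{s_j}\Phi_{V_j}(e^t)\,dt .$$

Subtracting gives the result. ∎

### B. The profile of many interferers

The next lemma replaces the bottleneck link. It says that when many summands are hard to estimate at fine scales, their sum is hard to estimate at coarser scales.

**Lemma 11.** *Let $V=R_0+\sum_{i\in A}R_i$, where the summands are bounded and independent given $\Theta$. Suppose $0<w_i\le u$ for $i\in A$, and $w:=\sum_{i\in A}w_i\ge u$. Then*

$$\Phi_V(u)\ge\min_{i\in A}\Phi_{R_i}(w_i).$$

*Proof.* Put $\theta=1-\Phi_V(u)$, $\theta_i=1-\Phi_{R_i}(w_i)$ and $\theta^*=\max_i\theta_i$. We must show that $\theta\le\theta^*$.

Let $(B_t)$ be an independent complex Brownian motion in $\mathbb C^T$, with covariance $tI$. Define

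$$g=\mathbb E[B_u\mid V+B_u,\Theta],\qquad g_i=\mathbb E[g\mid R_i,B_{w_i},\Theta].$$

Estimating $B_u$ and estimating $V$ incur the same squared error, so $\mathbb E\|g\|^2=Tu\theta$. Likewise, $\mathbb E[B_{w_i}\mid R_i+B_{w_i},\Theta]$ has mean square $Tw_i\theta_i$.

By independence, $g_i$ is a function of $(R_i+B_{w_i},\Theta)$. Also,

$$\mathbb E\langle g_i,B_{w_i}\rangle=\mathbb E\langle g,B_{w_i}\rangle=\frac{w_i}u\,\mathbb E\langle g,B_u\rangle=Tw_i\theta .$$

On the left, replace $B_{w_i}$ by its conditional mean given $(R_i+B_{w_i},\Theta)$. The Cauchy–Schwarz inequality then yields

$$Tw_i\theta^2\le\theta^*\,\mathbb E\|g_i\|^2.\tag{8}$$

Next we bound $\sum_i\mathbb E\|g_i\|^2$. Let $\bar g$ be the conditional mean of $g$ given $\Theta$ and all the summands. There is an orthogonal decomposition

$$g_i=\mathbb E[\bar g\mid R_i,\Theta]+\mathbb E[g-\bar g\mid R_i,B_{w_i},\Theta].$$

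Since $\mathbb E[\bar g\mid\Theta]=0$, the first terms are projections of $\bar g$ onto mutually orthogonal subspaces. Their mean squares sum to at most $\mathbb E\|\bar g\|^2$.

Given $\Theta$ and all the summands, $g-\bar g$ is a centred function of $B_u$. Conditioning on $B_{w_i}$ multiplies the squared norm of its Hermite component of degree $d\ge1$ by $(w_i/u)^d$. Averaging out the other summands can only reduce the norm further. So the second term has mean square at most $(w_i/u)\,\mathbb E\|g-\bar g\|^2$.

Using $w\ge u$, we conclude that

$$\sum_{i\in A}\mathbb E\|g_i\|^2\le\mathbb E\|\bar g\|^2+\frac wu\,\mathbb E\|g-\bar g\|^2\le\frac wu\,\mathbb E\|g\|^2=Tw\theta .$$

Summing (8) over $i$ now gives $\theta^2\le\theta^*\theta$. ∎

### C. Completing the proof of Theorem 3

Fix a realisation of the $N$-user network, a code for it, integers $m$ and $n\le N$, and $\delta>0$. For $k=1,\dots,m$, define

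$$a_{jk}=\max\{t\in[0,s_j]:\Phi_{X_j}(e^{-t})\ge k/m\},$$

$$b_{jk}=\max\{t\in[0,s_j]:\Phi_{V_j}(e^{t})\le(k-1)/m\},$$

with the maximum of the empty set taken as zero. Let $\bar a_j$ and $\bar b_j$ be the averages over $k$. Each of these level sets has measure at most its maximum. So Lemma 10 gives

$$\frac1TI(X_j;Y_j\mid\Theta)\le\log2+\min(\bar a_j,\bar b_j)+\frac{s_j}m.\tag{9}$$

Say that $i$ *offends* $j$ in layer $k$ if $a_{ik}$ and $b_{jk}$ violate (1). Fix $j$ and $k$, and put $u=e^{b_{jk}}$. For each offender $i$, put $w_i=\mathrm{INR}_{ij}e^{-a_{ik}}$, and let $R_i$ be its signal at receiver $j$. Then $0<w_i<u$, and

$$\Phi_{R_i}(w_i)=\Phi_{X_i}(e^{-a_{ik}})\ge k/m>\Phi_{V_j}(u).$$

By Lemma 11, the $w_i$ must sum to less than $u$. In particular,

$$\sum_{i\text{ offends }j\text{ in layer }k}\mathrm{INR}_{ij}\,e^{-s_i-s_j}<1 .$$

Let $f_j$ be the number of $i\neq j$ with $0<\mathrm{INR}_{ij}<\delta e^{s_i+s_j}$. Over all layers, user $j$ then has at most $m/\delta+f_j$ offenders.

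Choose a uniformly random set $A$ of $n$ users. For each $j\in A$ that has an offender in $A$, set every $b_{jk}$ to zero. Given $j\in A$, this happens with probability at most $\frac nN(m/\delta+f_j)$. After this change, each layer restricts to an allocation on $A$. Together with (9), this shows that

$$\frac1{NT}\sum_jI(X_j;Y_j\mid\Theta)\le\log2+\frac{\mathbb E_A\,G_\Sigma(A)}n+\frac1N\sum_js_j\Big(\frac1m+\frac nN\Big(\frac m\delta+f_j\Big)\Big).$$

The right side does not involve the code. By Fano's inequality it therefore bounds $C_\Sigma/N$, for every realisation of the strengths. Take expectations and let $N\to\infty$:

$$C\le\log2+\frac{\mathbb E\,G_\Sigma([n])}n+\frac{\mathbb Es_1}m+n\,\mathbb E\big[s_2\,\mathbf 1\{0<\mathrm{INR}_{12}<\delta e^{s_1+s_2}\}\big].$$

The last term vanishes as $\delta\to0$, by dominated convergence. Letting $m\to\infty$ and then $n\to\infty$ gives $C\le G+\log2$. With Lemmas 6 and 9, this proves Theorem 3. ∎

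## V. Proof: special cases

### A. Evaluating the limit

**Lemma 12.** *Let the users have IID types from a finite set, with type $x$ having probability $\mu_x>0$ and single-user capacity $s_x$. Given the types, let the INRs be independent, with laws depending only on the types at the two ends. Let $\iota_{xy}$ be the essential infimum of the nonzero INRs from type $x$ to type $y$, or $\infty$ if there are none. Then*

$$G=\max\sum_x\mu_x\min(a_x,b_x).$$

*The maximum is over the convex hull of those $(a,b)$ with $0\le a_x,b_x\le s_x$ and $a_x+b_y\le\log\iota_{xy}$ whenever $a_xb_y>0$, including when $x=y$.*

*Proof.* Assigning values according to type gives the lower bound.

For the upper bound, fix a small $\epsilon>0$ and put $h=\lceil\epsilon n\rceil$. If $\iota_{xy}<\infty$, a link from type $x$ to type $y$ satisfies $0<\mathrm{INR}\le e^\epsilon\max(\iota_{xy},1)$ with some probability $p>0$. The probability that some two $h$-sets of these types are joined by no such link is at most $4^n(1-p)^{h(h-1)}$, which tends to zero. Assume that no such pair of sets exists.

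Given an allocation, let $\alpha_x$ and $\beta_x$ be the $h$th largest values of $a_j$ and of $b_j$ within type $x$. Then

$$\alpha_x\beta_y=0\quad\text{or}\quad\alpha_x+\beta_y\le\log^+\iota_{xy}+\epsilon.\tag{10}$$

So $((\alpha-\epsilon)^+,\beta)$ satisfies the constraints of the lemma.

If type $x$ has $n_x$ users, its values $a_j$ sum to at most $n_x\alpha_x+hs_x$, and its values $b_j$ sum to at most $n_x\beta_x+hs_x$. Average these bounds over a convex combination of allocations, and use $\sum_j\min(a_j,b_j)\le\min(\sum_ja_j,\sum_jb_j)$ within each type. Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim. ∎

*Proof of the first claim of Theorem 4.* Ergodic alignment achieves the rates $\frac12\log(1+2\,\mathrm{SNR}_j)$, by [4] or by (11) below. Almost surely $a_j=b_j=\min(s_j,\frac12\log^+\iota)$ is an allocation, so these rates are achievable by Lemma 9. Hence $C\ge C_0$. This also proves part (c).

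For the upper bound, $G_\Sigma$ is at most the maximum of $\frac12\sum_j(a_j+b_j)$ over allocations. Given an allocation, let $\alpha$ and $\beta$ be the $h$th largest entries of $a$ and $b$, where $h=\lceil\epsilon n\rceil$. The argument leading to (10) applies with a single type.

All but $2h$ users satisfy $a_j+b_j\le\min(s_j,\alpha)+\min(s_j,\beta)$. If $\alpha\beta=0$, this is at most $s_j$. Otherwise it is at most $2\min(s_j,\frac12\log^+\iota)+\epsilon$.

For any $K$, the exceptional users contribute at most $2hK+\sum_j(s_j-K)^+$ to $\frac12\sum_j(a_j+b_j)$. Let $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. We obtain

$$G\le\max\{\tfrac12\mathbb Es_1,\ \mathbb E\min(s_1,\tfrac12\log^+\iota)\}\le C_0 .$$

Theorem 3 now gives $C\le C_0+\log 2$. ∎

### B. Bottleneck sets

Several weak links can act together as one bottleneck link.

**Lemma 13.** *Let $A$ be a nonempty set of users not containing $j$, with $\mathrm{SNR}_i,\mathrm{INR}_{ij}>0$ for $i\in A$. Put $\beta=\sum_{i\in A}\mathrm{INR}_{ij}/\mathrm{SNR}_i$. Every achievable rate vector satisfies*

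$$r_j+\min(1,\beta)\min_{i\in A}r_i\le\log\Big(1+\mathrm{SNR}_j+\sum_{i\in A}\mathrm{INR}_{ij}\Big).$$

*Proof.* Delete all other users and condition on $\Theta$. Put $\lambda_i=\mathrm{INR}_{ij}/(\beta\,\mathrm{SNR}_i)$, so that $\sum_i\lambda_i=1$. The vector $V_j+Z_j$ has the law of $\sum_i\sqrt{\lambda_i}\,W_i$, where $W_i$ is a phase rotation of $\sqrt{\beta\,\mathrm{SNR}_i}\,X_i$ plus independent standard noise.

The entropy power inequality in Lieb's form [20] states that $h(\sum_i\sqrt{\lambda_i}W_i)\ge\sum_i\lambda_ih(W_i)$ for independent $W_i$. Mutual information in a Gaussian channel is increasing and concave in the SNR [19]. With Fano's inequality, this gives

$$h(W_i)-T\log(\pi e)=I(X_i;W_i)\ge\min(1,\beta)\,Tr_i-o(T).$$

Substitute these bounds into $Tr_j\le h(Y_j)-h(V_j+Z_j)+o(T)$, and bound $h(Y_j)$ by the entropy of a Gaussian with the same variance. ∎

*Proof of Theorem 4(a).* Fix $\epsilon>0$. Call a user *fast* if its rate exceeds $\frac12\log(1+2\,\mathrm{snr})+\epsilon$. Call a pair $(j,A)$ a *star* if $|\sum_{i\in A}\mathrm{INR}_{ij}-\mathrm{snr}|<\epsilon'$. For small enough $\epsilon'$, Lemma 13 shows that no achievable rate vector makes all the users of a star fast.

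By hypothesis there is a $k$ such that a given pair with $|A|=k$ is a star with probability $p>0$. Any set of $h=\lceil\epsilon n\rceil$ users contains $h\lfloor(h-1)/k\rfloor$ such pairs that use disjoint links. So the probability that some $h$-set contains no star is at most $2^n(1-p)^{h\lfloor(h-1)/k\rfloor}$, which tends to zero.

Outside this event, every achievable rate vector has fewer than $h$ fast users. Thus

$$C\le\tfrac12\log(1+2\,\mathrm{snr})+\epsilon+\epsilon\log(1+\mathrm{snr}).$$

Let $\epsilon\to0$. ∎

### C. Strong interference

*Proof of Theorem 4(b).* Take two layers with $\ell_1/\ell=d\in[\frac12,1)$, and let $U$ reverse the order of the strands. All users send only in layer 1. Lemma 8 then uses power at most $d$, so we may apply it with every strength divided by $d$.

Put $s_j'=\log(1+\mathrm{SNR}_j/d)$. Take $a_{j1}=s_j'$, $a_{j2}=0$, $b_{j1}=b\ge0$, and $b_{j2}$ very large. Since $U$ maps part of layer 1 onto all of layer 2, formula (2) gives

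$$r_j=\min\{ds_j',\ (1-d)s_j'+db\}.\tag{11}$$

This is valid if $b=0$, or if $s_i'+b\le\log(\mathrm{INR}_{ij}/d)$ on every nonzero crosslink. The choice $d=\frac12$, $b=0$ recovers ergodic alignment.

Now let all SNRs equal $\mathrm{snr}$, and put $b=\log(\iota/d)-s'$. At $d=\frac12$ this is positive, because $2\iota>1+2\,\mathrm{snr}$. For rational $d$ slightly above $\frac12$ we therefore still have $db>(2d-1)s'$. Then (11) equals $d\log(1+\mathrm{snr}/d)$, which is strictly increasing in $d$ and so exceeds $\frac12\log(1+2\,\mathrm{snr})$. ∎

*Proof of Theorem 5.* In part (a), the pair bound is Lemma 13 with $A=\{i\}$, and it is trivial if $\mathrm{SNR}_i=0$.

Given $r$ satisfying the bounds, put $a_j=b_j=(r_j-\log2)^+$. If $a_i$ and $b_j$ are positive, then $\mathrm{INR}_{ij}\ge\mathrm{SNR}_j>1$. Hence

$$a_i+b_j\le\log(3\,\mathrm{INR}_{ij})-\log4<\log\mathrm{INR}_{ij}.$$

So $(a,b)$ is an allocation, and the first claim of Lemma 9 applies. In part (b), $(s,s)$ is an allocation, and the same claim applies. ∎

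## VI. Conclusion

Every dense random phase-fading network, in the sense of Section II, has a limiting per-user capacity within one bit of $G$. The scheme achieving this combines two resources: dimensions left free of interference, as in ergodic alignment, and the gaps between the points of an interference lattice.

We have not found $C$ exactly in general. Even with equal SNRs and IID INRs, Theorem 4 does not decide whether ergodic alignment is exactly optimal when $\mathrm{snr}<\iota\le\mathrm{snr}+\frac12$. Nor does it decide this for weak interference whose support is too narrow for part (a).

The direct part depends on phase fading and on global channel knowledge. It waits for $2q^{n(n-1)}$ types of time slot, so its delay, like that of ergodic alignment, is very large. Our results concern capacity with no delay constraint.

## References

[1] S. A. Jafar, "The ergodic capacity of phase-fading interference networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

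[2] M. Aldridge, O. Johnson and R. Piechocki, "Asymptotic sum-capacity of random Gaussian interference networks using interference alignment," *Proc. IEEE ISIT*, 2010. arXiv:1002.0235.

[3] O. Johnson, M. Aldridge and R. Piechocki, "Interference alignment-based sum capacity bounds for random dense Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] B. Nazer, M. Gastpar, S. A. Jafar and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[6] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] G. Bresler, A. Parekh and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

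[8] O. Ordentlich, U. Erez and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197.

[9] S. Sridharan, A. Jafarian, S. Vishwanath and S. A. Jafar, "Capacity of symmetric K-user Gaussian very strong interference channels," arXiv:0808.2314.

[10] U. Niesen, "Interference alignment in dense wireless networks," arXiv:0912.0868.

[11] S. Lyu, A. Campello and C. Ling, "Ring compute-and-forward over block-fading channels," arXiv:1805.02073.

[12] U. Niesen, B. Nazer and P. Whiting, "Computation alignment: capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] S. Artstein, K. Ball, F. Barthe and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, 2004.

[15] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

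[16] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[17] A. Campello, "Random ensembles of lattices from generalized reductions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] A. S. Besicovitch, "On the linear independence of fractional powers of integers," *J. London Math. Soc.*, vol. 15, 1940.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
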